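# Agglomerative clustering with expensive metrics: bounds without separation, and sharp separation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nanni showed that single- or complete-linkage clustering of $N$ objects into $k$ clusters of sizes $N_1,\dots,N_k$ needs only $O(\sum N_i^2)$ distance computations beyond those to $k$ pivots, provided the gaps between clusters exceed three times their largest diameter $\Delta$. We remove this hypothesis. On every metric dataset, an always correct randomized algorithm computes $O(kN+\sum N_i^2+V)$ distances in expectation, where $V$ counts the pairs that lie in different returned clusters and within distance $2\Delta$. The factor 2 is optimal for general metrics. In $\ell_p$, $1\le p\le2$, it can be replaced by any constant above $2^{1/p}$ and by none below.

More generally, every class of metrics closed under subspaces, scaling and limits has a threshold $\tau\in[1,2]$. On data separated by a fixed factor above $\tau$, an expected $O(kN\log N)$ inter-cluster distances suffice. Below $\tau$, single linkage cut at a given height can require all of them. For Ptolemaic metrics, $\tau$ is the golden ratio. For Euclidean data separated by $\sqrt2+\varepsilon$, $0<\varepsilon\le1/10$, we determine the worst-case cost of always correct algorithms. With $2\le k<N$ equal clusters it is $\Theta(N^2/k+\min\{N^2,kN/\varepsilon\})$.

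## 1 Introduction

When objects are costly to compare, the work of hierarchical agglomerative clustering (HAC) is best measured by the number of distances it computes. Nanni [17] used pivots and the triangle inequality to skip distances without changing the output. His main result, Proposition 4 of [17], concerns 3-separated data, in which all gaps between clusters exceed three times the largest diameter. On such data, only pivot distances and intra-cluster distances are computed.

A single pair of objects can violate this hypothesis, and the guarantee is then lost. It is also natural to ask which constant should stand in place of 3, and how it depends on the metric. This paper addresses both points.

First, we give bounds that assume no separation (Theorem 1). Each pair that violates $\delta$-separateness adds only $O(1)$ to the expected cost. The admissible $\delta$, and the cost of the pivots, depend on the class of metrics:

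| Class of metrics | Admissible fixed $\delta$ | Pivot term |
|---|---|---|
| all metrics | $\delta\ge2$ | $kN$ |
| $\ell_p$, $1\le p\le2$ | $\delta>2^{1/p}$ | $kN$ |
| Ptolemaic metrics | $\delta>(1+\sqrt5)/2$ | $k^{1/2}N^{3/2}$ |
| any class $\mathcal M$ closed under subspaces, scaling and limits | $\delta>\tau(\mathcal M)$ | $k^{1/2}N^{3/2}$ |

Second, on $\delta$-separated data with $k$ clusters, we need only $O(kN\log N)$ expected inter-cluster distances in every row of the table, and $O(kN)$ in the first two (Theorem 2).

Third, we prove lower bounds for algorithms that, like Nanni's, are correct on all inputs (Theorem 3). In the first three rows, any separation factor below the threshold can force all $\binom N2$ distances. In the last row, all inter-cluster distances can be forced for single linkage cut at a given height. Just above the Euclidean threshold, our upper and lower bounds match for all cluster sizes.

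## 2 Background and related work

This section fixes the cost model and then reviews earlier results and the techniques we borrow.

### 2.1 Agglomerative clustering and its cost

A dataset $D$ consists of $N$ labelled objects with a metric $d$. Distinct objects may be at distance zero. HAC starts from singletons and repeatedly merges the two closest clusters, breaking ties by a fixed rule on labels. The distance between two clusters is the least distance between their objects under *single linkage*, and the greatest under *complete linkage*. Its value at a merge is the *height* of the merge. As in [17], *$k$-HAC* stops when $k$ clusters remain. Its output is the list of merges with their heights. Statements apply to both linkages unless we say otherwise.

An algorithm learns about $d$ only by *evaluating* pairs, and its cost is the number of evaluations. Other computation, including exact real arithmetic, is not counted.

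**Definition 1 ($\delta$-separateness [17]).** *$D$ is $\delta$-separated with $n\ge2$ clusters if it has a partition into $n$ clusters, of largest diameter $\Delta$, in which every inter-cluster distance exceeds $\delta\Delta$.*

Throughout, $\delta\ge1$. On such a dataset, as long as more than $n$ clusters remain, HAC merges inside the given clusters and at height at most $\Delta$.

**Definition 2 (geometry).** *A geometry is a class $\mathcal M$ of finite metric spaces closed under isometry, subspaces, multiplication of distances by a positive constant, and limits of distance matrices. An algorithm is exact on $\mathcal M$ if it is correct on every dataset in $\mathcal M$, separated or not, whatever its random choices.*

We call the following geometries *standard*:

- all metrics;
- *Ptolemaic* metrics, which satisfy $d(x,y)d(u,v)\le d(x,u)d(y,v)+d(x,v)d(y,u)$;
- finite subsets of $\ell_p$, with repetitions, for a fixed $1\le p\le2$. The case $p=2$ is the *Euclidean* geometry, with no bound on the dimension.

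The last class is closed under limits because $N$ points of $\ell_p$ embed isometrically in $\ell_p$ of dimension $\binom N2$ [2]. We use three more classical facts. Euclidean metrics are Ptolemaic. A Euclidean set of diameter $r$ lies in a ball of radius $r/\sqrt2$ (Jung's theorem). If $d$ is an $\ell_p$ metric with $1\le p\le2$, then $d^{p/2}$ is Euclidean [19]. Passing from $d$ to $d^{p/2}$ changes no merge, and turns $\delta$ into $\delta^{p/2}$.

### 2.2 Related work

The closest result is Proposition 4 of [17]. We read it with $k$ equal to the number of separated clusters, as its proof does, and with the $kN$ pivot distances added. Theorem 3(d) shows that this term cannot be omitted. We know of no later improvement of that guarantee for exact HAC.

Other work saves evaluations by changing the problem. Eriksson et al. [6] recover a hierarchy from $O(N\log N)$ similarities when it is promised to be tight at every level. Voevodski et al. [21] find an approximate flat clustering under a stability promise. Approximate spanning trees, which relax single linkage, are studied in [12, 20]. Fernandez et al. [7] prove an $\Omega(kN/\varepsilon)$ bound for kernel $k$-means, where $\varepsilon$ is the approximation error rather than a separation margin. In similarity search, Hetland [11] prunes with Ptolemy's inequality, and Connor et al. [5] with Euclidean embeddings of quadruples.

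Our proofs use several known ideas:

- Removing the neighbourhood of a random pivot comes from [1], and farthest-first pivots from [10].
- Bounding a similarity join by the number of nearly close pairs appears in [18].
- The residual calculation in Proposition 7 follows the analysis of randomly pivoted Cholesky factorization [3].
- Proposition 8 is a sampling argument in the style of Clarkson and Shor [4].
- Theorem 2(b) uses Gilbert's iteration [9], with a convergence analysis as in [8]. Theorem 2(c) uses the inference-dimension argument of Kane et al. [14].
- Ramsey arguments and dichotomies for classes of metrics are surveyed in [16].
- Hiding one short distance is a standard source of lower bounds [13]. Theorem 3(d) adapts the usual bound for same-cluster queries; see [15].

## 3 HAC with certified pruning

Our algorithms choose a radius, evaluate all pairs closer than it, and run HAC on these pairs. We first study how to certify that a pair is far apart, then how to find the close pairs, and finally how to choose the radius.

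### 3.1 Distance certificates

**Proposition 1.** *Suppose it is known that every pair at distance less than $r$ has been evaluated. Without further evaluations, one can run HAC as long as its heights are less than $r$, and detect the first merge for which this fails. The same holds with "at most $r$" in both places.*

*Proof.* Give unevaluated pairs distance $+\infty$. Under either linkage, this lowers no cluster distance and preserves every cluster distance below $r$. At each step, therefore, either the true and modified minima are both below $r$, with the same value and the same minimizers, or neither is below $r$. The second version has the same proof. □

The power of pruning in a geometry is governed by one family of spaces.

**Definition 3 (threshold).** *The space $H_m(\alpha,\beta,\gamma,\eta)$ has objects $a_0,\dots,a_m,b_0,\dots,b_m$. Distinct $a_i$ are at distance $\alpha$, and distinct $b_j$ are at distance $\beta$. Every $d(a_i,b_j)$ equals $\gamma$, except that $d(a_0,b_0)=\eta$. The threshold of a geometry is*
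$$\tau(\mathcal M)=\sup\Big(\{1\}\cup\{\gamma:\ \exists\,\alpha,\beta,\eta\in[0,1]\ \ \forall m\ge1,\ \ H_m(\alpha,\beta,\gamma,\eta)\in\mathcal M\}\Big).$$

The triangle $a_1,a_0,b_0$ gives $\gamma\le\alpha+\eta$, so $1\le\tau\le2$.

A *block dataset with gap $\gamma>1$* has clusters of arbitrary sizes, with all intra-cluster distances 1 and all inter-cluster distances $\gamma$.

**Proposition 2.** *The threshold is $2$ for all metrics, $(1+\sqrt5)/2$ for Ptolemaic metrics, and $2^{1/p}$ for $\ell_p$ with $1\le p\le2$. Moreover, each standard geometry contains:*

*(i) every block dataset, also after any one intra-cluster distance is lowered to $0$;*

*(ii) every block dataset with gap $\gamma<\tau$ after any one inter-cluster distance is lowered to $\eta$, where $\eta<1$ depends only on $\gamma$ and the geometry.*

*Proof.* We first prove (i) and (ii) with the claimed values in place of $\tau$. Applied to two clusters, (ii) shows that $\tau$ is at least the claimed value.

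In $\ell_p$, take distinct coordinate vectors $e_x$ for the objects and $v_i$ for the clusters. Place an object $x$ of cluster $i$ at
$$2^{-1/p}(e_x+tv_i),\qquad t=(\gamma^p-1)^{1/p}. \tag{1}$$
This is a block dataset with gap $\gamma$. Replacing $e_y$ by $e_x$ changes only $d(x,y)$. The new value is $0$ if $x,y$ share a cluster, and $t$ otherwise. Also $t<1$ when $\gamma<2^{1/p}$. The case $p=1$ covers the geometry of all metrics, and $p=2$ gives (i) for Ptolemaic metrics.

For (ii) in the Ptolemaic case, lower $d(a,b)$ to $\eta=\gamma-1/\gamma<1$. Only triples and quadruples containing both $a$ and $b$ need checking. The triangles have sides $(\eta,1,\gamma)$ or $(\eta,\gamma,\gamma)$. For a quadruple, the three products of opposite distances are one of
$$(\eta,\gamma,\gamma),\quad(\eta\gamma,1,\gamma^2),\quad(\eta\gamma,\gamma,\gamma^2),\quad(\eta,\gamma^2,\gamma^2),\quad(\eta\gamma,\gamma^2,\gamma^2).$$
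In each triple the largest entry is at most the sum of the others, since $\gamma^2=1+\eta\gamma$ and $\gamma\le1+\eta$.

We turn to the upper bounds on $\tau$. Ptolemy's inequality in $H_1$ gives $\gamma^2\le\alpha\beta+\eta\gamma\le1+\gamma$, so $\gamma\le(1+\sqrt5)/2$. In Euclidean space we have
$$2\langle a-b,a'-b'\rangle=d(a,b')^2+d(a',b)^2-d(a,a')^2-d(b,b')^2. \tag{2}$$
In $H_m$, put $z=\frac1m\sum_{i=1}^m(a_i-b_i)$ and $\sigma=\gamma^2-(\alpha^2+\beta^2)/2$. By (2),
$$\langle a_0-b_0,z\rangle=\sigma,\qquad \|z\|^2=\sigma+\frac{\alpha^2+\beta^2}{2m}.$$
Cauchy–Schwarz, with $m\to\infty$, gives $\sigma\le\eta^2$. Hence $\gamma^2\le2$. Passing to $d^{p/2}$ gives $\gamma^p\le2$ in $\ell_p$. □

Above the threshold, every geometry admits a pruning rule of the same form. Fix $\mathcal M$ and $\delta>\tau(\mathcal M)$.

**Definition 4 (witness).** *Let $r>0$. An $m$-witness for a pair $(a_0,b_0)$ consists of objects $a_1,\dots,a_m,b_1,\dots,b_m$, distinct from one another and from $a_0,b_0$, such that, for indices in $\{0,\dots,m\}$:*

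- *the distances $d(a_i,a_j)$, $i\ne j$, are at most $r$ and lie in an interval of length $r/m$;*
- *the distances $d(b_i,b_j)$, $i\ne j$, satisfy the same condition;*
- *the distances $d(a_i,b_j)$, $(i,j)\ne(0,0)$, are at least $\delta r$ and lie in an interval of length $r/m$.*

The definition does not involve $d(a_0,b_0)$.

**Proposition 3.** *There is an $m=m(\mathcal M,\delta)$ such that, in every dataset of $\mathcal M$ and for every $r>0$, a pair with an $m$-witness has distance greater than $r$.*

*Proof.* Otherwise, take a counterexample for each $m$ and scale it so that $r=1$. Its distances are at most 3. Along a subsequence, $d(a_0,a_1)$, $d(b_0,b_1)$, $d(a_1,b_1)$ and $d(a_0,b_0)$ converge to numbers $\alpha,\beta,\gamma,\eta$ with $\alpha,\beta,\eta\le1$ and $\gamma\ge\delta$. For each fixed $l$, the subspaces with indices at most $l$ converge to $H_l(\alpha,\beta,\gamma,\eta)$. This space thus belongs to $\mathcal M$ for every $l$, contradicting $\delta>\tau(\mathcal M)$. □

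From now on, "witness" refers to this $m$. By Ramsey's theorem there is an $R$ such that every colouring of the pairs of an $R$-element set with $2m^3$ colours has a monochromatic subset of size $2m+1$.

The next two propositions show that witnesses are plentiful. In both, $A$ and $B$ are disjoint sets of diameter at most $r$. Witnesses take their $a_i$ from $A$ and their $b_i$ from $B$.

**Proposition 4.** *Let $(x_1,y_1),\dots,(x_R,y_R)\in A\times B$ be disjoint pairs with $d(x_i,y_j)\ge\delta r$ for all $i<j$. Then one of them has a witness among the endpoints of the others.*

*Proof.* All distances from $A$ to $B$ lie in an interval of length $2r$. Cut it into $2m$ equal pieces, and cut $[0,r]$ into $m$ equal pieces. Colour each $i<j$ by the pieces containing $d(x_i,x_j)$, $d(y_i,y_j)$ and $d(x_i,y_j)$.

Take monochromatic indices $i_{-m}<\dots<i_0<\dots<i_m$. Set $a_l=x_{i_{-l}}$ and $b_l=y_{i_l}$ for $0\le l\le m$. Since $i_{-l}<i_{l'}$ unless $l=l'=0$, these objects form a witness for $(a_0,b_0)$. □

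**Proposition 5.** *If $F$ pairs of $A\times B$ have distance less than $\delta r$, then at most $R(F+|A|+|B|)$ pairs of $A\times B$ have no witness.*

*Proof.* Let $f(x)$ count the $y\in B$ with $d(x,y)<\delta r$. Start with the set $U$ of pairs that have no witness.

At step $i$, if $U$ is nonempty, let $A_i$ be its set of first coordinates. Choose $x_i\in A_i$ minimizing $f$, and $y_i$ with $(x_i,y_i)\in U$. Delete from $U$ every $(x,y)$ with $x=x_i$, or $y=y_i$, or $d(x_i,y)<\delta r$. The last condition deletes at most $|A_i|f(x_i)\le\sum_{x\in A_i}f(x)\le F$ pairs. So each step deletes at most $F+|A|+|B|$ pairs.

If $R$ steps were possible, the chosen pairs would satisfy the hypothesis of Proposition 4, and one would have a witness. Hence $U$ is exhausted in fewer than $R$ steps. □

### 3.2 Finding the close pairs

A *join at radius $r>0$* is a procedure that evaluates every pair at distance less than $r$. Let $P(t)$ be the number of unordered pairs at distance less than $t$.

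We give three joins. Each is correct on every dataset of its geometry. **The cost bounds assume that $D$ has a partition into $n$ parts of diameter less than $r$.** The procedures know neither this partition nor $n$.

```
Algorithm: MetricJoin
Input: a dataset D and a radius r

1. W := D;
2. while W is not empty do
3.     Choose v uniformly in W and evaluate it against all of W;
4.     C := {x in W : d(v,x) < r};  C' := {x in W : d(v,x) < 2r};
5.     Evaluate all pairs of C × C';
6.     W := W \ C;
```

**Fig. 1.** The join for general metrics

**Proposition 6.** *MetricJoin is a join on all metrics. Its expected cost is at most $(n+1)N+2P(2r)$.*

*Proof.* Let $d(a,b)<r$, and consider the first round that removes $a$ or $b$. The removed object is in $C$ and the other is in $C'$, so the pair is evaluated.

The pivots are at distance at least $r$ from one another. There are therefore at most $n$ of them, and step 3 costs at most $nN$ in total.

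For $x\in W$, let $c(x)$ and $c'(x)$ count the objects of $W$ at distance less than $r$ and $2r$ from $x$, respectively. Put $\Psi=\sum_{x\in W}c'(x)$. Step 5 costs at most $c(v)c'(v)$. Step 6 lowers $\Psi$ by at least $\sum_{x\in C}c'(x)$. Given $W$, both quantities have expectation $|W|^{-1}\sum_{x\in W}c(x)c'(x)$. The expected total cost of step 5 is thus at most the initial value $\Psi=N+2P(2r)$. □

In the other two joins, each pivot is evaluated against all of $D$.

For Euclidean data, let $\pi$ be the orthogonal projection onto the affine hull of the pivots, and let $w_x=x-\pi(x)$. The pivot distances determine the inner products of each object with the pivots, taking one pivot as origin. They therefore determine every $\|w_x\|$ and every $\|\pi(x)-\pi(y)\|$. Given $\delta>\sqrt2$, write $\delta^2=2+4\theta$. *EuclideanJoin*, with an integer parameter $s\ge1$, does the following.

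1. Take any first pivot. While some object has $\|w_x\|^2>(\frac12+\theta)r^2$, make it a pivot.
2. Add $s$ pivots drawn independently and uniformly from $D$.
3. Evaluate all pairs with $\|\pi(x)-\pi(y)\|<r$.

**Proposition 7.** *EuclideanJoin is a join on Euclidean data. Its expected cost is at most $P(\delta r)+O_\delta\big((n+s)N+N^2/s\big)$.*

*Proof.* Correctness holds because $\pi$ increases no distance. Scale so that $r=1$. Adding a pivot $y$ with $w_y\neq0$ projects all residuals orthogonally to $w_y$. This lowers $\|w_x\|^2$ by $\langle w_x,w_y\rangle^2/\|w_y\|^2$.

Consider a part $C$, and a ball of radius $1/\sqrt2$ containing it, with centre $c$. Once $C$ contains a pivot, $\|w_c\|^2\le1/2$ and $\|w_x\|\le1$ for all $x\in C$. If step 1 then chooses $x\in C$, we have $\|w_x\|^2>\frac12+\theta$ and $\|w_x-w_c\|^2\le\frac12$. Hence $\langle w_x,w_c\rangle>\theta/2$, and $\|w_c\|^2$ falls by more than $\theta^2/4$. Step 1 therefore chooses at most $n(1+2/\theta^2)$ pivots.

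After step 1, all squared residual norms are at most $\lambda=\frac12+\theta$. Let $\Phi=\sum_{x,y}\langle w_x,w_y\rangle^2$. This is the squared Frobenius norm of $\sum_xw_xw_x^{\mathsf T}$, so projections do not increase it. Each random pivot lowers $\sum_x\|w_x\|^2$ by at least $\Phi/(\lambda N)$ in conditional expectation. That sum starts at no more than $\lambda N$. After step 2, therefore, $\mathbb E\Phi\le\lambda^2N^2/s$.

If step 3 evaluates a pair with $d(x,y)\ge\delta$, then $\|w_x-w_y\|^2>1+4\theta$. This forces $\langle w_x,w_y\rangle<-\theta$. There are at most $\Phi/\theta^2$ such pairs. □

For an arbitrary geometry, *WitnessJoin* makes each object a pivot independently with probability $\rho$. It then evaluates every pair that has no witness made of pivots. The pivot distances suffice to test this condition.

**Proposition 8.** *For $\delta>\tau(\mathcal M)$ and $0<\rho\le1$, WitnessJoin is a join on $\mathcal M$. Its expected cost is at most $\rho N^2+RnN/\rho+R\,P(\delta r)$.*

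*Proof.* Correctness is Proposition 3. The pivot set $S$ costs at most $\rho N^2$ in expectation.

Fix two parts $A,B$, with $F$ pairs of $A\times B$ at distance less than $\delta r$. For $(a,b)\in A\times B$, let $E_{ab}$ be the event that the pair has no witness in $A\cap S$ and $B\cap S$. This event is independent of whether $a$ and $b$ belong to $S$. Proposition 5, applied to $A\cap S$ and $B\cap S$, gives
$$\rho^2\sum_{a,b}\Pr[E_{ab}]=\mathbb E\,\#\{(a,b):a,b\in S\text{ and }E_{ab}\}\le R\big(\rho^2F+\rho|A|+\rho|B|\big).$$
Divide by $\rho^2$ and sum over pairs of parts. The terms $|A|+|B|$ sum to $(n-1)N$. The terms $F$, together with the number of pairs inside parts, sum to $P(\delta r)$. □

### 3.3 Selecting the radius

A radius that is too small does not let HAC finish, while one that is too large makes $P(\delta r)$ large. Figure 2 guesses a budget $T$ and samples a radius suited to it. The constant $c_0$ is fixed in the proof of Theorem 1.

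```
Algorithm: SampledHAC
Input: a dataset D, an integer k, and a join with its parameter δ

1. for T = N, 2N, 4N, ... do
2.     if 60T ≥ N(N-1)/2 then evaluate all pairs and return k-HAC;
3.     Sample each pair independently with probability 1/(20T),
       and evaluate the sampled pairs;
4.     if the sample is nonempty and its least distance t is positive then
5.         Run the join at radius r = t/δ, aborting if its cost would
           exceed 20·c0·T (use s = T/N or ρ = T/N² where needed);
6.         if the join finished and all heights of k-HAC are below r
           then return k-HAC;
```

**Fig. 2.** Exact $k$-HAC without a separation assumption

By Proposition 1, step 6 needs no evaluations and the algorithm is exact.

## 4 Performance evaluation

We bound the cost first on arbitrary datasets and then on separated ones. We finish with lower bounds.

### 4.1 Arbitrary datasets

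**Definition 5 (violations).** *A reference partition for $k$-HAC is a partition of $D$ into $n$ parts, of sizes $N_1,\dots,N_n$, together with a number $\Delta$ that bounds all their diameters and all heights of $k$-HAC. Its number of violations $V_\delta$ is the number of pairs that lie in different parts and have distance at most $\delta\Delta$.*

On any dataset, the $k$ returned clusters with their largest diameter form a reference partition. On a $\delta$-separated dataset with $n\le k$ clusters, those clusters form one with $V_\delta=0$.

**Theorem 1.** *SampledHAC, with the appropriate join, is exact and has the following expected cost for every dataset of the geometry and every reference partition.*

*(a) For all metrics: $O\big(nN+\sum_iN_i^2+V_2\big)$.*

*(b) For $\ell_p$ with $1\le p\le2$, and fixed $\delta>2^{1/p}$: $O\big(nN+\sum_iN_i^2+V_\delta\big)$.*

*(c) For any geometry $\mathcal M$ and fixed $\delta>\tau(\mathcal M)$: $O\big(n^{1/2}N^{3/2}+\sum_iN_i^2+V_\delta\big)$.*

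*The constant in (a) is absolute. The others depend only on the geometry and $\delta$.*

*Proof.* Use MetricJoin with $\delta=2$ for (a). For (b), pass to $d^{p/2}$ and $\delta^{p/2}$, and use EuclideanJoin. Use WitnessJoin for (c). Let $T^*\ge N$ be the expression inside the relevant $O(\cdot)$.

Suppose that $T\ge T^*$, $r>\Delta$ and $P(\delta r)\le60T$. We claim that the join, if not aborted, has expected cost at most $c_0T$ for a constant $c_0$.

- In (a), Proposition 6 gives at most $122T$.
- In (b), $s\ge n$, so $N^2/s\le N^2/n\le\sum N_i^2\le T$. Proposition 7 gives $O_\delta(T)$.
- In (c), Proposition 8 gives $T+RnN^3/T+60RT\le(1+61R)T$.

Now consider a phase with $T\ge T^*$ that does not stop at step 2. At most $\sum N_i^2+V_\delta\le T$ pairs have distance at most $\delta\Delta$. The probability of sampling any of them is at most $1/20$. The probability of missing all the $60T$ closest pairs, with ties ordered arbitrarily, is at most $e^{-3}<1/20$.

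Outside these two events, $r>\Delta$ and $P(\delta r)\le60T$. By Markov's inequality the join is then aborted with probability at most $1/20$. If it finishes, step 6 returns, since all heights are at most $\Delta<r$.

Each phase with $T\ge T^*$ thus fails with probability at most $3/20$. Phases use fresh randomness. Each costs $O(T)$ in expectation, because its sample has expected size at most $N^2/(40T)\le T$. The total is $O(T^*)\big(1+\sum_{j\ge0}2^j(3/20)^j\big)=O(T^*)$. □

The saving stated in Corollary 1 of [17] therefore survives a large number of violations.

**Corollary 1.** *Suppose the $k$ returned clusters have sizes $O(N/k)$ and $V_\delta=O(N^2/k)$, with $\delta=2$ in case (a). Assume $k\le\sqrt N$ in cases (a) and (b), and $k\le N^{1/3}$ in case (c). Then the expected fraction of pairs evaluated is $O(1/k)$.*

*Proof.* Every term in Theorem 1 is $O(N^2/k)$. □

### 4.2 Separated datasets

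On separated data we can count intra- and inter-cluster evaluations separately.

**Theorem 2.** *In each case below there is an exact $k$-HAC algorithm with the following property. On a $\delta$-separated dataset with $k$ clusters of sizes $N_i$, it evaluates the $\sum_i\binom{N_i}2$ intra-cluster pairs and at most the stated number of inter-cluster pairs.*

*(a) For all metrics and $\delta\ge2$: $(k-1)N$, deterministically.*

*(b) For Euclidean data and $\delta=\sqrt2+\varepsilon$ with $0<\varepsilon\le1$: $O(Q)$, deterministically and with an absolute constant, where*
$$Q=\sum_{i<j}\min\Big\{N_iN_j,\ \frac{N_i+N_j}{\varepsilon}\Big\}.$$

*(c) For any geometry $\mathcal M$ and $\delta>\tau(\mathcal M)$: $O_{\mathcal M,\delta}(kN\log N)$ in expectation.*

By passing to $d^{p/2}$, part (b) also gives $O(kN)$ in $\ell_p$, $1\le p\le2$, for each fixed $\delta>2^{1/p}$.

*Proof.* No pair is evaluated twice. Choose $k$ distinct pivots, each as far as possible from the earlier ones, and evaluate them against $D$. Form one cell per pivot by assigning every other object to a nearest pivot. Evaluate all pairs inside cells, and let $r$ be the largest cell diameter. If $r=0$, the pivot distances determine the whole metric and we are done. Otherwise scale so that $r=1$.

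For each two cells $A,B$, run the procedure given below. It evaluates each pair of $A\times B$ or certifies that its distance exceeds 1. Then apply Proposition 1. If $k$-HAC needs a height above 1, evaluate all pairs. This algorithm is exact.

On separated data, an object is within $\Delta$ of a pivot exactly when its cluster contains one. Hence each cluster receives one pivot, as in [17, Proposition 3]. The cells are then the clusters, and no height exceeds 1. The pivots account for $(k-1)N=\sum_{i<j}(N_i+N_j)$ inter-cluster evaluations at most. In (b), this is at most $2Q$.

*(a)* Let $v$ be the pivot of $A$. Evaluate $(a,b)$ unless $d(v,b)>2$, in which case $d(a,b)>1$. On 2-separated data this evaluates nothing.

For the other cases, to *open* a pair $(a,b)\in A\times B$ is to evaluate $a$ against $B$ and $b$ against $A$. This costs at most $|A|+|B|$.

*(b)* Let $X=\{a-b:a\in A,\ b\in B\}$, a set of diameter at most 2. By (2), opening an element of $X$ reveals its inner products with all of $X$. Maintain a convex combination $z$ of opened elements, starting from any one. Repeat these steps.

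1. If $\|z\|\le1+\varepsilon$, evaluate all of $A\times B$ and stop.
2. If $\langle x,z\rangle>\|z\|$ for all $x\in X$, stop. This certifies $\|x\|>1$ for all $x\in X$.
3. Otherwise open an $x$ with $\langle x,z\rangle\le\|z\|$. Replace $z$ by the shortest vector $z'$ of the segment $[z,x]$.

In step 3, put $g=\|z\|-1>\varepsilon$. Then $\|z\|g\le\langle z-x,z\rangle\le2\|z\|$, so $g\le2$. Comparing $z'$ with $z+\frac g4(x-z)$ gives
$$\|z'\|^2\le\|z\|^2-\tfrac12\|z\|g^2+\tfrac14g^2\le\big(\|z\|-g^2/8\big)^2.$$
The new value $g'$ is at most $g-g^2/8$, so $1/g'\ge1/g+1/8$ whenever $g'>0$. Hence at most $2+8/\varepsilon$ pairs are opened.

It remains to show that step 1 never applies on $\delta$-separated data. Write $z=\mathbb Ea-\mathbb Eb$ for independent random $a\in A$ and $b\in B$, and take independent copies $a',b'$. Then
$$\|z\|^2=\mathbb E\,d(a,b)^2-\tfrac12\mathbb E\,d(a,a')^2-\tfrac12\mathbb E\,d(b,b')^2>\delta^2-1\ge(1+\varepsilon)^2.$$
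The cost for $A,B$ is thus at most $\min\{|A||B|,\ (2+8/\varepsilon)(|A|+|B|)\}$.

*(c)* Let $U$ consist of the unevaluated pairs of $A\times B$ that have no witness among the endpoints of opened pairs. While $U$ is nonempty, open $2R-1$ independent uniform members of $U$. The loop terminates, and by Proposition 3 every pair left unevaluated has distance greater than 1.

Assume the data are $\delta$-separated. In a list of $2R$ pairs of $A\times B$, call an entry *settled* if it shares an endpoint with another entry, or has a witness among the endpoints of the others. Unsettled entries are disjoint, so Proposition 4 shows that there are fewer than $R$ of them.

If the entries are independent uniform members of $U$, then by symmetry the last is settled with probability at least $1/2$. In that case, opening the other entries removes it from $U$. Each round therefore at least halves $|U|$ in expectation. The probability that $U$ is nonempty after $j$ rounds is at most $N^22^{-j}$, so the expected number of rounds is $O(\log N)$. Summing $O(R(|A|+|B|)\log N)$ over pairs of cells proves (c). □

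The same algorithm handles *HAC cut at height 1*, which performs exactly the merges of height at most 1. Simply set $r=1$ instead of using the largest cell diameter, and omit the final fallback. Bound (c) then holds whenever the data have $k$ clusters of diameter at most 1 with gaps greater than $\delta$.

### 4.3 Lower bounds

Call a geometry *sum-closed* if it has the following two properties. It contains the metric of every map from a finite set into $\{0,1\}$. For some fixed $q\ge1$, it contains $(d^q+d'^q)^{1/q}$ whenever it contains two metrics $d,d'$ on the same set. The finite subsets of $\ell_p$ form a sum-closed geometry for every $1\le p<\infty$.

**Theorem 3.** *Let $2\le k<N$. In (a)–(c), the cluster sizes may be prescribed arbitrarily, and the bounds hold for every execution of every exact algorithm.*

*(a) In a standard geometry with $1\le\delta<\tau$, some $\delta$-separated dataset with $k$ clusters forces $k$-HAC to evaluate all $\binom N2$ pairs. In the Euclidean geometry this also holds for $\delta=\sqrt2$.*

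*(b) In the Euclidean geometry with $\delta=\sqrt2+\varepsilon$ and $0<\varepsilon\le1/10$, some $\delta$-separated dataset with $k$ clusters forces $\sum_i\binom{N_i}2+Q/28$ evaluations.*

*(c) In any geometry with $1\le\delta<\tau$, some dataset with two clusters of diameter at most 1 and gap greater than $\delta$ forces single linkage cut at height 1 to evaluate all inter-cluster pairs. In a sum-closed geometry the same is true for 2-HAC, under either linkage.*

*(d) In a standard geometry and for any $\delta\ge1$, there is a distribution on $\delta$-separated datasets with $k$ clusters and $\mathbb E\sum N_i^2\le2N^2/k$ on which every exact $k$-HAC algorithm evaluates all intra-cluster pairs and has expected cost at least $(N-k)(k-1)/4$.*

*Proof.* Fix the random choices of the algorithm. It cannot stop while another dataset of the geometry agrees with all its evaluations and has a different output.

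*(a)* Take a block dataset with $\delta<\gamma<\tau$. Its first merge has height 1. By Proposition 2, any unevaluated distance can be lowered below 1 without changing the others, and this changes the first merge. So every pair is evaluated.

For intra-cluster pairs, this argument works for every gap $\gamma>1$. We use that fact below, where we also treat $\delta=\sqrt2$.

*(b)* Rescale (1) so that an object $x$ of cluster $C$ is at $e_x+tv_C$, with $t>1$. Intra-cluster distances are $\sqrt2$, and inter-cluster distances are $\sqrt{2+2t^2}$.

Fix distinct clusters $A,B$ and an object $a\in A$. Let $G\subseteq B$ consist of the objects evaluated against $a$. We claim that
$$G=B\quad\text{or}\quad(|G|+1)(t^4-1)\ge1. \tag{3}$$
Suppose not, and take $b\in B\setminus G$. Define
$$f=v_B-t\sum_{y\in G}e_y,\qquad h=e_b+\frac{t}{\|f\|^2}f,\qquad u=\frac h{\|h\|}.$$
Then
$$\langle h,b\rangle=\|h\|^2=1+\frac{t^2}{1+|G|t^2}\ge1+\frac1{|G|+1}>t^4.$$
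Move $a$ to $a'=u+tv_A$. The unit vector $u$ is orthogonal to $v_A$, to every object outside $B$, and to every object of $G$. So only distances from $a$ to $B\setminus G$ change, and none of them was evaluated. However,
$$\|a'-b\|^2=2+2t^2-2\|h\|<2.$$
The first merge now joins $a$ to an object of $B$. This contradiction proves (3).

For $\delta=\sqrt2$, choose $t>1$ with $N(t^4-1)<1$. The dataset is $\sqrt2$-separated, and (3) forces $G=B$ in all cases. This completes (a).

For $\delta=\sqrt2+\varepsilon$, choose $t^2=1+3\varepsilon$. Then $1+t^2>\delta^2$ and $t^4-1<7\varepsilon<1$. If $G\ne B$, (3) gives $|G|\ge1$, and hence $|G|\ge(|G|+1)/2>1/(14\varepsilon)$. Sum over the objects $a$ of the larger of the two clusters. At least $\min\{|A||B|,\ (|A|+|B|)/(28\varepsilon)\}$ pairs of $A\times B$ are evaluated. Summing over pairs of clusters and adding the intra-cluster pairs proves (b).

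*(c)* Choose $\gamma>\delta$ and $\alpha,\beta,\eta\le1$ such that every $H_m(\alpha,\beta,\gamma,\eta)$ is in $\mathcal M$. Take two clusters with internal distances $\alpha$ and $\beta$, and with all cross distances $\gamma$. This is a subspace of some $H_m$, and remains one when any single cross distance is lowered to $\eta$. Single linkage cut at height 1 ends with two clusters before the change and one after it. So every cross pair must be evaluated.

Suppose now that the geometry is sum-closed. Averaging the $q$-th powers of $H_m(\alpha,\beta,\gamma,\eta)$ and $H_m(\beta,\alpha,\gamma,\eta)$, we may assume $\alpha=\beta$.

Partition the objects into $\{a_0,b_0\}$ and singletons. Half the sum of the metrics given by the indicators of these classes is 0 on the pair $\{a_0,b_0\}$ and 1 on all other pairs. Add $1+\kappa-\alpha^q$ times this function to $d^q$, where $\kappa>0$, and divide by $1+\kappa$. For small $\kappa$ we obtain $H_m(1,1,\gamma',\eta')\in\mathcal M$ for every $m$, with $\gamma'>\delta$ and $\eta'<1$. The argument of (a) now applies to every cross pair.

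*(d)* Take a block dataset with gap $\gamma>\delta$. Fix one object in each cluster, and assign the other $N-k$ objects independently and uniformly. Each $N_i$ has mean $N/k$ and variance at most $N/k$, so $\mathbb E\sum N_i^2\le2N^2/k$. All intra-cluster pairs are evaluated, as in (a).

Fix the assignments of all objects except one randomly assigned object $x$. Follow the execution in which every evaluation involving $x$ returns $\gamma$. It agrees with the true execution until $x$ is first compared with its own cluster. It must compare $x$ with at least $k-1$ clusters, since otherwise two assignments of $x$ would give the same output.

If $x$ belongs to the $j$-th cluster tried, with $j\le k-1$, it takes part in at least $j$ evaluations. Its expected number of evaluations is therefore at least $(k-1)/2$. Sum over the $N-k$ objects and divide by 2, since an evaluation involves two objects. □

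Theorems 2(b) and 3(b) match up to an absolute constant.

**Corollary 2.** *Let $0<\varepsilon\le1/10$ and $2\le k<N$. Among $k$-HAC algorithms exact on Euclidean data, the optimal worst-case cost on $(\sqrt2+\varepsilon)$-separated datasets with $k$ clusters of sizes $N_i$ is $\sum_i\binom{N_i}2+\Theta(Q)$. For equal sizes this is $\Theta\big(N^2/k+\min\{N^2,kN/\varepsilon\}\big)$.*

*Proof.* Combine the two theorems, and put $N_i=N/k\ge2$ for the last statement. □

## 5 Conclusions

The saving that Nanni proved for 3-separated data extends to all metric datasets, at an additive cost proportional to the number of pairs that violate 2-separateness. The constant 2 is best possible. Restricting the geometry replaces it by $\tau(\mathcal M)$, which is $2^{1/p}$ in $\ell_p$ for $1\le p\le2$ and the golden ratio for Ptolemaic metrics.

These results count distance evaluations only. For arbitrary geometries, the constants come from compactness and Ramsey's theorem, and we do not claim that the resulting algorithms are practical. We leave open whether the term $n^{1/2}N^{3/2}$ in Theorem 1(c) can be lowered to $nN$, and what the threshold of $\ell_p$ is for $2<p<\infty$.
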